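\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}

\newcommand{\ED}{\operatorname{ED}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathbb F}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\title{Voluntary Entry, Limited Rewards:\\Sharp Bounds When Only Output Is Observed\\or Players May Withdraw}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paying each entrant her marginal contribution yields the Shapley value but can reward delay. We determine how much pay can depend on contribution once delay must be unprofitable. Suppose that a budget-balanced rule for $n$ players uses only entry positions and the observed sequence of outputs, leaves nobody with a net loss, and makes immediate entry optimal in every monotone game. Then no player in any monotone game can expect more than the fraction $Q(n)/n\sim\sqrt{\pi/(2n)}$ of the surplus, even if she produces all of it. Here $Q$ is Ramanujan's function from the birthday problem. The cap covers nonlinear and history-dependent rules, and an explicit equal-residual rule attains it for every $n$. If the designer knows the game but not which players will take part, the largest fraction of the Shapley value that nonnegative voluntary payments can guarantee to each of $m$ participants, over all monotone games, is exactly $m/\lfloor(m+1)^2/4\rfloor$. Enforceable entry fees remove both limits. For output-based rules that are voluntary in every monotone game, a mixture with weight $\alpha\in[0,1]$ on the Shapley value and $1-\alpha$ on equal division is attainable if and only if players can be exposed to losses of $\alpha-1/n$ times the surplus.
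\end{abstract}

\section{Introduction}
\label{sec:introduction}

A team forms one member at a time, and each new member is paid the rise in output that follows her arrival. If the order is uniformly random, expected pay equals the Shapley value \citep{Shapley1953}. This rule asks very little of whoever runs it. Only the output of coalitions that actually form must be observed. In a monotone game nobody is ever charged. There is also no need to know in advance who will come.

\citet{Lim2026} showed that the rule has an incentive defect. In every nonadditive convex game, some player gains by passing up her turn. He repairs the payments for a designer who knows the entire game and faces players committed to join, and his general existence result uses negative transfers. In his examples, sharing the residual equally among incumbents moves the allocation toward equal division. He asks what happens under nonnegative payments and under permanent withdrawal, and which of his findings are due to voluntary entry and which to the chosen institution.

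We show that, for a designer who observes only output, a strong form of egalitarianism is forced by voluntary entry. Consider any anonymous rule that divides the surplus on the basis of the observed outputs, leaves nobody with a net loss, and deters delay in every monotone game. Our main result is that no player in any monotone game can expect more than the fraction
\[
 \frac{Q(n)}{n}\sim\sqrt{\frac{\pi}{2n}}
\]
of the surplus, where $Q$ is Ramanujan's function. If one of a hundred players produces everything, she can expect at most about twelve percent of her product. The rule may be nonlinear, may depend on the whole history, and may take back earlier payments.

The reason is that a jump in output has two explanations. The entrant may have created the gain alone. Alternatively, she may be the interchangeable last ingredient of a project whose essential member is already present. That member could have waited and caused the jump herself, so she must be compensated for not doing so. Output does not reveal which incumbent she is, and therefore every incumbent must be compensated. This leaves little for any entrant who arrives much later than position $\sqrt n$.

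The cap is attained for every $n$ by an explicit rule, which we call the birthday rule. The entrant keeps a share of the increment that depends only on her position, and the incumbents split the rest equally. Every rule in the class that pays a sole producer as much agrees with it on simple games. Equal residual sharing is thus a consequence of optimality. The same cap holds for a fully informed designer whose voluntary rule is anonymous, nonnegative, and additive on monotone games.

Our second result concerns a designer who knows the game and may use any nonnegative payments, but does not know which players have withdrawn. Over all monotone games, the largest fraction of the Shapley value that a voluntary flow can guarantee to each of $m$ participants is exactly $m/\lfloor(m+1)^2/4\rfloor$, or about $4/m$. The hard game is built from an error-correcting code. When its surplus has to be distributed, the designer can tell that an essential player is present but not who she is.

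Finally, both limits disappear if participants can be required to pay on entry. Let each entrant pay the current worth of the coalition, and then divide the new worth equally among its members. In every monotone game, this buy-in rule delivers the Shapley value of whichever players take part and never rewards delay. Its fees are large, but no voluntary output-based rule delivers the Shapley value on all monotone games with a smaller worst-case loss relative to the surplus.

\subsection{Related literature}

The entry protocol, the voluntariness criterion, and equal residual sharing are those of \citet{Lim2026}. He optimizes a flow for one known game and one known set of players. We ask what any flow can achieve when one of these is unknown.

The closest other work concerns online cooperative games. \citet{GeEtAl2024} require that delay be unprofitable for every order of the other players, which is stronger than Lim's criterion. They identify the simple games in which this is compatible with nonnegative payments and exact Shapley payoffs in every subgame. The three-player glove game is not among them. \citet{GeZhangZhao2025} refine the mechanism for the games that are, and \citet{ZhangEtAl2024} show that the analogous cost-sharing problem is always solvable. \citet{AzizGuoSun2025} drop the Shapley requirement and show, among other things, that equal sharing of each increment deters delay in all monotone games. To our knowledge, the best attainable fraction of the Shapley value was not previously determined. Theorem~\ref{thm:withdrawal} gives it exactly in their model, and its impossibility part needs neither their stronger incentive condition nor ignorance of the game. Our matching construction borrows the reduction to simple games and the use of critical players from \citet{GeEtAl2024}, and the entrant's shortest winning prefix from \citet{GeZhangZhao2025}.

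\citet{Malawski2013} introduced procedural values, under which an entrant passes fixed fractions of her marginal contribution to her predecessors. Equal sharing gives the solidarity value of \citet{NowakRadzik1994}. We determine which procedural values can be paid voluntarily, and we find one that is extremal even among nonlinear rules. Mixtures of the Shapley value and equal division go back to \citet{Joosten1996}. Theorem~\ref{thm:fees} relates the mixing weight to the losses that players can bear.

Two techniques come from other fields. The bound under withdrawal averages over a random set of participants, as \citet{ImmorlicaEtAl2008} do for cross-monotonic cost sharing. We draw that set from a code of \citet{ReedSolomon1960}. The buy-in rule rests on writing the Shapley value as a difference of two averages of coalition worths, a rearrangement also used for estimation \citep{KolpaczkiEtAl2024}.

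\subsection{Organization}

Section~\ref{sec:model} sets out the model. Section~\ref{sec:output} states the cap and describes the rule that attains it. Section~\ref{sec:withdrawal} treats withdrawal, and Section~\ref{sec:fees} treats entry fees. Section~\ref{sec:conclusion} lists open questions. The appendix contains the proofs.

\section{Payment flows and voluntary entry}
\label{sec:model}

Let $N$ be a set of $n\ge2$ players. Throughout, a game $v:2^N\to\R$ has $v(\varnothing)=0$ and is \emph{monotone}: $v(S)\le v(T)$ whenever $S\subseteq T$. It is \emph{convex} if each player's marginal contribution is nondecreasing in the coalition she joins. It is \emph{simple} if it takes values in $\{0,1\}$ and $v(N)=1$. In a simple game, coalitions of worth one are \emph{winning}, and a \emph{veto player} belongs to all of them. Player $i$ is the \emph{sole producer} in the simple game whose winning coalitions are exactly those containing her. We write $\phi(v)$ for the Shapley value and $\ED(v)$ for the equal division of $v(N)$.

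An entry order is a list $\sigma=(\sigma_1,\ldots,\sigma_n)$ of the players. Its initial segments are \emph{histories}, and $S_k$ denotes the set of its first $k$ players.

\begin{definition*}[Flow]
A flow $\mathbf f$ assigns to each history $h$ of length $k\ge1$ payments $f_i(h)$ such that
\[
 f_i(h)=0\quad(i\notin S_k),
 \qquad
 \sum_{i\in S_k}f_i(h)=v(S_k)-v(S_{k-1}).
\]
It is \emph{nonnegative} if all payments are nonnegative, and \emph{Markov} if they depend on $h$ only through $S_{k-1}$ and $\sigma_k$.
\end{definition*}

Markov flows are the local, budget-balanced flows of \citet{Lim2026}. The \emph{Shapley flow} gives each increment to the entrant. Let $F_i(\sigma)$ be player $i$'s total payment along $\sigma$. The allocation induced by $\mathbf f$ is $\phi_{f_i}:=\E F_i(\sigma)$, where $\sigma$ is uniform.

In Lim's protocol, nature offers the next position to a random outsider. She may accept, or she may defer, in which case a random other outsider takes the position. Fix a player $i$ and a uniform order $\omega$ of the other players. Let $\omega^p$ be the order obtained by inserting $i$ at position $p$. If she defers at position $p$ and all later offers are accepted, her position is uniform on $\{p+1,\ldots,n\}$ and independent of $\omega$.

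\begin{definition*}[Voluntariness]
A flow is \emph{voluntary} if, for every $i$, every $p<n$, and every realization of $\omega_1,\ldots,\omega_{p-1}$,
\begin{equation}
 \E\left[F_i(\omega^p)-\frac1{n-p}\sum_{\ell=p+1}^nF_i(\omega^\ell)
 \,\middle|\,\omega_1,\ldots,\omega_{p-1}\right]\ge0.
 \label{eq:voluntary}
\end{equation}
It is \emph{ex post voluntary} if $F_i(\omega^1)\ge\cdots\ge F_i(\omega^n)$ for every $i$ and $\omega$.
\end{definition*}

For Markov flows, \citet[Proposition~1]{Lim2026} shows that \eqref{eq:voluntary} holds if and only if immediate acceptance is optimal at every state when the others accept. Ex post voluntariness is the early-arrival condition of \citet{GeEtAl2024}, and it implies \eqref{eq:voluntary}.

\section{When only output is observed}
\label{sec:output}

A \emph{rule} assigns a flow to every monotone game on $N$. The \emph{output path} of an order is $z=(v(S_1),\ldots,v(S_n))$.

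\begin{definition*}[Output-based and admissible rules]
A rule is \emph{output-based} if its payment to the $p$th entrant at step $k$ is a function of $p$, $k$, and $(z_1,\ldots,z_k)$. We then write $P_p(z)$ for the total payment to position $p$, so that $\sum_pP_p(z)=z_n$. An output-based rule is \emph{admissible} if $P_p(z)\ge0$ for all $p$ and $z$ and its flow is voluntary in every monotone game on $N$.
\end{definition*}

No linearity or continuity is assumed, and only total payments must be nonnegative. The Shapley flow meets every requirement except voluntariness.

To describe the extremal rule, define
\begin{equation}
 q_n=\frac1n,
 \qquad
 q_t=\frac{1+(n-t)q_{t+1}}{n}\quad(1\le t<n),
 \qquad
 e_t=1-(t-1)q_t.
 \label{eq:shares}
\end{equation}
Expanding the recursion gives $q_1=Q(n)/n$, where
\[
 Q(n)=1+\frac{n-1}{n}+\frac{(n-1)(n-2)}{n^2}+\cdots
\]
is Ramanujan's function. It is the expected number of distinct birthdays seen before the first repetition in a year of $n$ days. It satisfies $Q(n)=\sqrt{\pi n/2}-1/3+O(n^{-1/2})$ \citep{FlajoletEtAl1995}.

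\begin{definition*}[Birthday rule]
At step $t$, the entrant receives the fraction $e_t$ of the increment $v(S_t)-v(S_{t-1})$, and each incumbent receives the fraction $q_t$.
\end{definition*}

This rule is Markov. It also satisfies Lim's \emph{equal residual sharing}: whatever the entrant does not receive is split evenly among the incumbents.

\begin{theorem}[The square-root cap]
\label{thm:cap}
\leavevmode
\begin{enumerate}
\item Under every admissible rule, in every monotone game $v$ and for every player $i$,
\[
 \phi_{f_i}\le\frac{Q(n)}{n}\,v(N).
\]
\item The birthday rule is admissible, makes only nonnegative payments, and pays a sole producer $Q(n)/n$ in expectation. In every simple game, it maximizes the expected payment of every veto player among admissible rules.
\item Any admissible rule that pays a sole producer $Q(n)/n$ in expectation makes the same total payments as the birthday rule along every order of every simple game.
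\end{enumerate}
\end{theorem}

The recursion \eqref{eq:shares} has a direct meaning. Suppose that output jumps from zero to one at step $t$. Let $s_t$ be the entrant's reward, and let $\bar s_t$ be the average of $s_t,\ldots,s_n$. The true game might require one particular player together with any $t-1$ others. By staying out until step $t$, that player can secure $\bar s_t$. She might occupy any of the earlier positions, so
\begin{equation}
 s_t+(t-1)\bar s_t\le1.
 \label{eq:key-simple}
\end{equation}
The birthday rule makes all these inequalities bind. The proof extends the argument to an arbitrary game by splicing its output paths into auxiliary games of the same kind.

The core of a simple game consists of the nonnegative allocations that give the whole surplus to veto players. Part (b) therefore says that, whenever this core is nonempty, the birthday rule diverts the least surplus from its beneficiaries. For $n=3$ the entrant shares are $(1,5/9,1/3)$. In the glove game, where player 1 wins with either of the other two, the allocation is
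\[
 \left(\frac49,\frac5{18},\frac5{18}\right)=\frac13\phi(v)+\frac23\ED(v).
\]
Lim's flows, which are tailored to this game, place weights $3/4$ and $13/23$ on the Shapley value. No admissible rule can exceed $1/3$.

The cap survives two relaxations. First, the proof of (a) uses only that total payments are nonnegative and sum to at most $v(N)$. It therefore applies when surplus may be discarded, and to present values of nonnegative payments under a common discount factor. Second, a rule that also uses names can be averaged over all relabelings of the players, which preserves \eqref{eq:voluntary}. For such a rule, the cap holds for each role in each game under some assignment of names.

\subsection{Additive rules}

The restriction to observed output can be replaced by two of Shapley's axioms, imposed on payments. A rule is \emph{additive} if the flow assigned to $v+v'$ is the sum of the flows assigned to $v$ and $v'$. It is \emph{anonymous} if relabeling the players relabels the payments. Such a rule may consult the whole characteristic function.

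\begin{proposition}[Additive rules]
\label{prop:additive}
Every additive, anonymous, nonnegative rule on monotone games is output-based. It gives the $t$th entrant a fixed fraction $s_t$ of her increment, and it induces the same allocation as equal residual sharing with these fractions.

There is such a rule with fractions $s_1,\ldots,s_n$ that is voluntary in every monotone game if and only if
\begin{equation}
 s_1=1,\qquad s_n\ge0,\qquad
 s_t\ge\bar s_{t+1}\quad(t<n),\qquad
 s_t+(t-1)\bar s_t\le1\quad(t\le n).
 \label{eq:polytope}
\end{equation}
Among these voluntary rules, the birthday rule is the unique maximizer of a sole producer's expected payment.
\end{proposition}

Within this class, equal residual sharing costs nothing. The egalitarian bias of the resulting allocations cannot be removed by dividing the residual differently.

\subsection{How the cap depends on the incentive requirement}

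One may strengthen the requirement to ex post voluntariness, or weaken it by demanding voluntariness only in convex games. Each change alters the rate, but a sole producer's share still vanishes. Let $H_n=1+1/2+\cdots+1/n$.

\begin{proposition}[Two other sharp rates]
\label{prop:rates}
\leavevmode
\begin{enumerate}
\item Under an admissible rule that is ex post voluntary in every monotone game, no player expects more than $(H_n/n)v(N)$. Sharing each increment equally among those present is such a rule, and it attains the bound for a sole producer.
\item Consider output-based rules with nonnegative total payments that are voluntary in every monotone convex game. The supremum of a sole producer's expected payment over these rules is $(1+o(1))(6/n)^{1/3}$ as $n\to\infty$.
\end{enumerate}
\end{proposition}

Part (a) shows that the solidarity value is extremal under the ex post criterion. The rule behind part (b) treats about $(6n^2)^{1/3}$ early entrants as founders. They keep their own increments and share all later ones.

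\section{When players may withdraw}
\label{sec:withdrawal}

Now suppose that the designer knows $v$ and may use it in any way. Some players, however, have withdrawn for reasons outside the model. The remaining set $M\subseteq N$ is known to the participants but not to the designer, who observes only the history of entries. Nature selects uniformly within $M$.

A flow on $N$ restricts to a flow for the subgame $v|_M$. We call it voluntary \emph{on $M$} if this restriction is voluntary. The benchmark for participant $i$ is $\phi_i(v|_M)$, which is what the Shapley flow would pay her if nobody deferred. Define
\[
 \rho_m:=\min_{1\le t\le m}\frac{m}{t(m-t+1)}
 =\frac{m}{\lfloor(m+1)^2/4\rfloor}.
\]
The first values are $1,1,3/4,2/3,5/9$, and $\rho_m\sim4/m$.

\begin{theorem}[The exact guarantee under withdrawal]
\label{thm:withdrawal}
\leavevmode
\begin{enumerate}
\item Every monotone game has a nonnegative, possibly history-dependent flow that is ex post voluntary on every $M$ and pays every $i\in M$ at least $\rho_{|M|}\phi_i(v|_M)$ in expectation. Each payment depends only on the history and on the worths of subsets of the players present.
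\item For all integers $2\le d\le m$, there is a simple game on fewer than $2m^2$ players with the following property. For every nonnegative flow that is voluntary on all sets of size $m$, there are such a set $M$ and a player $i\in M$ who has $\phi_i(v|_M)=(m-d+1)/m$ and expects at most $1/d$.
\end{enumerate}
Consequently, the fraction $\rho_m$ in (a) cannot be raised for any $m$, even if only voluntariness is required and the designer knows $m$.
\end{theorem}

The loss is also large in absolute terms. With $d=\lceil\sqrt m\rceil$, a player whose Shapley value exceeds $1-1/\sqrt m$ receives at most $1/\sqrt m$, out of a total surplus of one.

In the game of part (b), players are points in a plane over a finite field. The participants lie on the graph of a polynomial, except for one point that has been moved. A coalition of participants wins when it proves that some point has been moved. Any $d$ points that include the moved one give such a proof, but they contain no information about which point it is. The surplus must be paid out before the next arrival reveals her identity.

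The difficulty lies entirely in not knowing $M$. A designer who knew $M$ could give the veto player her Shapley value on every path and split the remainder equally among the others present. The difficulty is also absent in convex games, where Shapley payoffs rise as the coalition grows \citep{Sprumont1990} and can be paid in nonnegative installments.

\section{Entry fees and the weight on the Shapley value}
\label{sec:fees}

We now allow losses, and assume that those who take part can be held to the announced fees. An output-based rule has \emph{liability at most $L$} if $P_p(z)\ge-Lz_n$ for all $p$ and $z$.

\begin{definition*}[Buy-in rule]
When $j$ joins $S$, she pays $v(S)$, and every member of $S\cup\{j\}$ receives $v(S\cup\{j\})/(|S|+1)$.
\end{definition*}

This rule is Markov, output-based, and satisfies equal residual sharing. Incumbents are never charged, and the number of players need not be known.

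\begin{theorem}[Liability and the Shapley weight]
\label{thm:fees}
\leavevmode
\begin{enumerate}
\item In every monotone game and on every set $M$, the buy-in rule is ex post voluntary and induces $\phi(v|_M)$.
\item Let $\alpha\in[0,1]$ and $L\ge0$. There is an output-based rule with liability at most $L$ that is voluntary and induces $\alpha\phi(v)+(1-\alpha)\ED(v)$ in every monotone game on $N$ if and only if
\[
 \alpha\le L+\frac1n.
\]
\item Consider equal-residual rules whose payments when $j$ joins $S$ depend only on $|S|$, $v(S)$, and $v(S\cup\{j\})$. If such a rule is ex post voluntary and induces $\phi(v)$ in every monotone game on $N$, then at every entry it pays each incumbent at least as much as the buy-in rule.
\end{enumerate}
\end{theorem}

Lim selects a repair by its Euclidean distance from the Shapley flow. In the class of part (c), no choice of norm is needed, because the buy-in rule is closest to the Shapley flow in every coordinate. Part (b) shows that its liability, $1-1/n$, is the least that any voluntary output-based rule needs to deliver the Shapley value. Without losses, the largest weight that can be placed on the Shapley value in all games at once is $1/n$.

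\section{Conclusion}
\label{sec:conclusion}

To deter delay, a rule must compensate the incumbents who could have held out. A designer who cannot identify them must compensate everyone who might be one. Over the class of monotone games, we have computed the resulting limit in two settings. With observed output alone and no net losses, no player can expect more than $Q(n)/n$ of the surplus. With a known game, nonnegative payments, and unknown participants, the best guarantee is $\rho_m$ times the Shapley value. Enforceable entry fees restore the Shapley value in both settings.

We leave three questions open. The flow that attains $\rho_m$ uses the order of past entries, and we do not know whether a Markov flow can do as well. The cube-root rate for convex games is proved for a sole producer, and we do not know whether it caps every player in every convex game. Finally, withdrawal here is exogenous. Under the buy-in rule a late entrant may prefer to stay out, so strategic withdrawal would constrain the fees.

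\appendix
\section{Proofs and calculations}

\subsection{Preliminaries}
\label{app:prelim}

For $r\in\R^n$, let $\bar r_t$ be the average of $r_t,\ldots,r_n$. Since $\bar r_p$ is a convex combination of $r_p$ and $\bar r_{p+1}$,
\begin{equation}
 r_p\ge\bar r_{p+1}\ \text{ for all }p<n
 \quad\Longrightarrow\quad
 r_p\ge\bar r_t\ \text{ for all }p<t.
 \label{eq:tail}
\end{equation}
Averaging \eqref{eq:voluntary} over histories shows that, for a voluntary flow, $r_p=\E F_i(\omega^p)$ satisfies the hypothesis of \eqref{eq:tail}.

Given a game, a player $i$, and an order $\omega$ of the others, put
\begin{align*}
 w_k&=v(\{\omega_1,\ldots,\omega_k\})&&(0\le k\le n-1),\\
 y_k&=v(\{i,\omega_1,\ldots,\omega_{k-1}\})&&(1\le k\le n).
\end{align*}
Both sequences are nondecreasing, $w_{k-1}\le y_k$, and $y_n=v(N)$. The output path of $\omega^p$ is
\begin{equation}
 z^p=(w_1,\ldots,w_{p-1},y_p,\ldots,y_n).
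 \label{eq:path}
\end{equation}

If the game is simple, let $a$ be the least $k$ with $y_k=1$. Let $b$ be the least $k$ with $w_k=1$, and set $b=n$ if there is none. Then $a\le b+1$, and the positions of player $i$ fall into three ranges:
\begin{equation}
\begin{array}{ll}
 p<a: & \text{output jumps at step $a$, when she is an incumbent;}\\
 a\le p\le b: & \text{output jumps when she enters;}\\
 p>b: & \text{output jumps before she enters.}
\end{array}
\label{eq:ranges}
\end{equation}
Finally, every monotone game satisfies
\begin{equation}
 v=\int_0^{v(N)}\mathbf 1\{v>\theta\}\,d\theta,
 \label{eq:levels}
\end{equation}
which expresses it as a nonnegative combination of finitely many simple games.

\subsection{Proof of Theorem \ref{thm:cap}}

\paragraph{Part (a).}
Fix $v$, $i$, and $\omega$, and let $s_p=P_p(z^p)=F_i(\omega^p)$. We show that $\bar s_1\le q_1v(N)$. Averaging over $\omega$ then gives the result.

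For $1\le t\le n$, define an auxiliary game by
\[
 v^t(S)=
 \begin{cases}
 y_{|S|},& i\in S\text{ and }|S|\ge t,\\
 w_{|S|},&\text{otherwise.}
 \end{cases}
\]
Adding a player to a coalition of size $k$ changes its worth from $w_k$ to $w_{k+1}$, from $w_k$ to $y_{k+1}$, or from $y_k$ to $y_{k+1}$. Hence $v^t$ is monotone. If $i$ enters at position $p$ in $v^t$, the output path is $z^{\max(p,t)}$, whatever the order of the others. Her total payment is therefore
\[
 r_p=P_p(z^t)\quad(p<t),
 \qquad
 r_p=s_p\quad(p\ge t).
\]
The rule is voluntary in $v^t$, so \eqref{eq:tail} gives $P_p(z^t)\ge\bar s_t$ for all $p<t$. The payments along $z^t$ are nonnegative and sum to $v(N)$. Thus
\begin{equation}
 \delta_t:=v(N)-s_t-(t-1)\bar s_t
 =\sum_{p<t}\bigl[P_p(z^t)-\bar s_t\bigr]+\sum_{p>t}P_p(z^t)\ge0.
 \label{eq:slack}
\end{equation}
Substituting $s_t=(n-t+1)\bar s_t-(n-t)\bar s_{t+1}$, where the last term is zero for $t=n$, yields
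\begin{equation}
 n\bar s_t=v(N)+(n-t)\bar s_{t+1}-\delta_t.
 \label{eq:recursion}
\end{equation}
Comparison with \eqref{eq:shares} and backward induction give
\begin{equation}
 \bar s_t\le q_tv(N)\qquad(1\le t\le n).
 \label{eq:tailcap}
\end{equation}

\paragraph{Part (b).}
We first show that equal residual sharing with any entrant fractions $s$ satisfying \eqref{eq:polytope} is nonnegative and voluntary. Backward induction gives $s_t\ge0$, and the last condition in \eqref{eq:polytope} then gives $s_t\le1$. So all payments are nonnegative.

The rule is linear in $v$, so by \eqref{eq:levels} it suffices to check voluntariness in simple games. Fix $i$ and $\omega$. By \eqref{eq:ranges}, her payment at position $p$ is
\[
 r_p=
 \begin{cases}
 (1-s_a)/(a-1),&p<a,\\
 s_p,&a\le p\le b,\\
 0,&p>b.
 \end{cases}
\]
Let $p<n$. If $p>b$, then $r_p=\bar r_{p+1}=0$. If $a\le p\le b$, then $r_p=s_p\ge\bar s_{p+1}\ge\bar r_{p+1}$. If $p<a$, then $r_p=\cdots=r_{a-1}\ge\bar s_a\ge\bar r_a$, so again $r_p\ge\bar r_{p+1}$. Thus the expression inside the expectation in \eqref{eq:voluntary} is nonnegative for every $\omega$.

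We next verify \eqref{eq:polytope} for $s=e$. By \eqref{eq:shares}, $e_t=(n-t+1)q_t-(n-t)q_{t+1}$. Summing gives $\bar e_t=q_t$, and hence $e_t+(t-1)\bar e_t=1$. Let
\[
 I_k=\int_0^\infty(1+x/n)^k\exp(-x)\,dx.
\]
Then $I_0=1$, and integration by parts gives $I_k=1+(k/n)I_{k-1}$. It follows that $nq_t=I_{n-t}$ and
\[
 e_t=I_{n-t+1}-I_{n-t}=\frac1n\int_0^\infty x(1+x/n)^{n-t}\exp(-x)\,dx.
\]
So $e_t$ is positive and decreasing in $t$. As $e_1=1$, all of \eqref{eq:polytope} holds. A sole producer expects $\bar e_1=q_1=Q(n)/n$.

For the claim about veto players, take any admissible rule. Let $c_{p,t}$ be its total payment to position $p$ on the path that jumps from zero to one at step $t$. In the sole-producer game, this path is $z^t$ and $s_t=c_{t,t}$. Hence \eqref{eq:tailcap} gives $\sum_{t>a}c_{t,t}\le(n-a)q_{a+1}$. Now let $i$ be a veto player in a simple game. For every $\omega$ we have $b=n$, and so
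\[
 \sum_{p=1}^nF_i(\omega^p)
 =\sum_{p\le a}c_{p,a}+\sum_{t>a}c_{t,t}
 \le1+(n-a)q_{a+1}.
\]
The birthday rule attains equality for every $\omega$.

\paragraph{Part (c).}
Apply the argument of part (a) to the sole producer. By \eqref{eq:shares} and \eqref{eq:recursion}, $q_1-\bar s_1$ is a linear combination of $\delta_1,\ldots,\delta_n$ with strictly positive coefficients. If $\bar s_1=q_1$, then every $\delta_t$ vanishes and $\bar s_t=q_t$. Each term on the right of \eqref{eq:slack} must then be zero. Thus $c_{p,t}=q_t$ for $p<t$, $c_{t,t}=e_t$, and $c_{p,t}=0$ for $p>t$. Every output path of a simple game has a single jump from zero to one, so these numbers determine all total payments in simple games.

\subsection{Proof of Proposition \ref{prop:additive}}

The payment at step one is fixed by budget balance. Fix a history of length $t\ge2$ whose last step goes from $S$ to $T$, and let $g(v)$ be the payment at that step to a given member of $T$. Then $g$ is additive and $0\le g(v)\le v(T)-v(S)$.

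Define $v_0(S)=v_0(T)=2|S|+1$, and $v_0(R)=2|R|$ for all other $R$. The increment of $v_0$ is zero from $S$ to $T$ and at least one at every other single-player expansion. Suppose that $v$ and $v'$ have the same increment from $S$ to $T$. For large $K$, the game $v''=v-v'+Kv_0$ is monotone and has zero increment there. Hence $g(v'')=g(Kv_0)=0$, and the identity $v+Kv_0=v'+v''$ gives $g(v)=g(v')$.

So $g$ is a nonnegative additive function of $v(T)-v(S)\in[0,\infty)$, and is therefore linear in it. By anonymity, the coefficient depends only on $t$ and the recipient's position $p$. Call it $c_{p,t}$, and let $s_t=c_{t,t}$. The rule is thus output-based. Conditional on $S_{t-1}$ and $\sigma_t$, the incumbents are in uniform order, so each expects the fraction $(1-s_t)/(t-1)$. The allocation is therefore that of equal residual sharing, as in \citet{Malawski2013}.

If the rule is voluntary in all monotone games, it is admissible. Voluntariness for a sole producer gives $s_t\ge\bar s_{t+1}$, and \eqref{eq:slack} gives \eqref{eq:key-simple}. So \eqref{eq:polytope} is necessary. Its sufficiency was shown in the proof of Theorem~\ref{thm:cap}(b). Finally, Theorem~\ref{thm:cap}(c) determines every coefficient $c_{p,t}$ of a maximizer.

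\subsection{Proof of Proposition \ref{prop:rates}}

\paragraph{Part (a).}
Use the notation from the proof of Theorem~\ref{thm:cap}(a). Ex post voluntariness in $v^t$ gives $P_p(z^t)\ge s_t$ for $p\le t$. Hence $s_t\le v(N)/t$ and $\bar s_1\le(H_n/n)v(N)$. Under equal sharing in a simple game, the payments in the three ranges of \eqref{eq:ranges} are $1/a$, $1/p$, and $0$. They are nonincreasing in $p$, and \eqref{eq:levels} extends this to all monotone games. A sole producer expects $H_n/n$.

\paragraph{Part (b): upper bound.}
Let $c_{p,t}$ again be the total payment to position $p$ when output jumps from zero to one at step $t$, and let $s_t=c_{t,t}\in[0,1]$. A sole producer expects $\frac1n\sum_ts_t$.

Consider the convex simple game in which a coalition wins if and only if it contains both $i$ and $j$. Suppose that $i$ is offered position $p<n$ and that $j$ has not entered. Accepting yields $\frac1{n-p}\sum_{t>p}c_{p,t}$. If she defers, her position $\ell$ is uniform on $\{p+1,\ldots,n\}$. Given $\ell$, player $j$ precedes her with probability $(\ell-p)/(n-p)$, and she then receives $s_\ell$. Her other payments are nonnegative, so voluntariness implies
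\[
 \sum_{t>p}c_{p,t}\ge\frac1n\sum_{\ell>p}(\ell-p)s_\ell.
\]
Summing over $p$ and using $\sum_pc_{p,t}=1$ gives $\sum_\ell\binom\ell2s_\ell\le n^2$.

Let $K$ be the least integer with $\binom{K+1}3\ge n^2$, so that $K\sim(6n^2)^{1/3}$. For large $n$ we have $2\le K\le n$, and
\[
 \binom K2\Bigl(\sum_\ell s_\ell-K\Bigr)
 \le\sum_\ell\binom\ell2\bigl(s_\ell-\mathbf 1\{\ell\le K\}\bigr)
 \le n^2-\binom{K+1}3\le0.
\]
A sole producer therefore expects at most $K/n$.

\paragraph{Part (b): lower bound.}
For $n\ge3$, let $K$ now be the largest integer with $2\le K<n$ and $\binom{K+1}3\le(n-K)^2$. Again $K\sim(6n^2)^{1/3}$. Let each of the first $K$ entrants keep her own increment. Divide every later increment among positions $p\le K$ with weights
\[
 \lambda_p=\binom{K-p+1}2\Big/\binom{K+1}3.
\]
These weights are nonincreasing and sum to one. A sole producer expects $K/n$.

It remains to check voluntariness in a monotone convex game. Deferring at a position $p\ge K$ yields zero, so let $p<K$. Condition on $\omega_1,\ldots,\omega_{p-1}$, and let $Y_k$ and $W_k$ be the conditional means of $y_k$ and $w_k$. With $R=Y_n-Y_K$, the conditional expected payment at position $\ell$ is
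\[
 r_\ell=Y_\ell-W_{\ell-1}+\lambda_\ell R\quad(p\le\ell\le K),
 \qquad r_\ell=0\quad(\ell>K).
\]
By convexity and the exchangeability of the remaining players, $Y_k-Y_{k-1}$ is nondecreasing in $k$ for $k>p$. Put $D=Y_K-Y_{K-1}\ge0$. Then $R\ge(n-K)D$, and $r_\ell\le r_p+(\ell-p)D$ for $p<\ell\le K$. Consequently,
\begin{align*}
 \sum_{\ell>p}r_\ell
 &\le(K-p)r_p+\binom{K-p+1}2D\\
 &\le(K-p)r_p+\lambda_p(n-K)^2D\\
 &\le(K-p)r_p+(n-K)\lambda_pR
 \le(n-p)r_p.
\end{align*}
This is \eqref{eq:voluntary}.

\subsection{Proof of Theorem \ref{thm:withdrawal}}

\paragraph{Part (a).}
Suppose first that $v$ is simple. Let the coalition first become winning at step $k$, with members $T$ and entrant $j$. Call $i\in T$ \emph{critical} if $T\setminus\{i\}$ is losing. For a critical player $i$, let $a_i$ be the least integer such that she wins together with the first $a_i-1$ entrants other than herself. Pay $1/a_i$ to each critical player, and give the remainder to the player who entered first.

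We check that the remainder is nonnegative. Since $T\setminus\{j\}$ is losing, every critical incumbent has $a_i=k$. The entrant is critical and has $a_j\le k$. She wins with the first $a_j-1$ entrants, and every winning subset of $T$ contains all critical players. There are therefore at most $a_j-1$ critical incumbents, and the payments to critical players total at most
\[
 \frac{a_j-1}{k}+\frac1{a_j}\le1.
\]

Fix a set $M$ of size $m$. If it is losing, all payments and Shapley values on $M$ are zero. Otherwise, fix $i\in M$ and an order $\omega$ of $M\setminus\{i\}$, and define $a$ and $b$ as in Appendix~\ref{app:prelim} for the subgame.

At a position $p<a$, player $i$ is critical if and only if $w_{a-1}=0$, that is, if and only if $a\le b$. At a position $a\le p\le b$, she is the critical entrant. In both cases $a_i=a$ when she is critical. Thus, if $a\le b$, her payment as a critical player is $1/a$ for $p\le b$ and zero for $p>b$. If $a=b+1$, it is always zero. She receives the remainder only when $p=1$. Her total payment is therefore nonincreasing in $p$, which is ex post voluntariness.

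By \eqref{eq:ranges}, her marginal contributions sum over positions to $b-a+1$. When this number is positive, her payments sum to at least $b/a$. Since $b\le m$,
\[
 \frac{b}{a(b-a+1)}\ge\frac{m}{a(m-a+1)}\ge\rho_m.
\]
Averaging over $\omega$ proves the guarantee.

For a general monotone game, integrate these flows over the simple games in \eqref{eq:levels}. Budget balance, nonnegativity, ex post voluntariness, and the guarantee are all preserved. The payment at step $k$ involves only the levels $v(S_{k-1})\le\theta<v(S_k)$ and the worths of subsets of $S_k$.

\paragraph{Part (b).}
Let $\F$ be a field whose size is a power of two with $m\le|\F|<2m$. Choose $X\subseteq\F$ of size $m$, and let $N=X\times\F$. A coalition wins if it contains $d$ points with distinct first coordinates that do not all lie on the graph of a polynomial of degree at most $d-2$. This game is monotone and has fewer than $2m^2$ players.

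Draw, independently and uniformly, a polynomial $g$ of degree at most $d-2$, an element $x^*\in X$, and an error $\varepsilon\in\F\setminus\{0\}$. Let
\[
 i^*=(x^*,g(x^*)+\varepsilon),
 \qquad
 M=\{i^*\}\cup\{(x,g(x)):x\in X\setminus\{x^*\}\}.
\]
Any $d-1$ points of $M\setminus\{i^*\}$ determine $g$. Hence a subset of $M$ wins if and only if it contains $i^*$ and has at least $d$ members. It follows that $\phi_{i^*}(v|_M)=(m-d+1)/m$.

Generate a uniform order of $M$ by drawing an independent uniform order $x_1,\ldots,x_m$ of $X$. We claim that, conditional on $i^*$ having position $p$, the distribution of the history of length $d$ is the same for all $p\le d$.

To see this, condition on $x_1,\ldots,x_d$ and on $x^*=x_p$. The vectors $(g(x_1),\ldots,g(x_d))$ form a subspace $C$ of dimension $d-1$ in $\F^d$. The $p$th unit vector is not in $C$, because a polynomial of degree at most $d-2$ with $d-1$ roots is zero. So every vector in $\F^d\setminus C$ is, in exactly one way, an element of $C$ plus a nonzero multiple of that unit vector. The second coordinates of the first $d$ entrants are therefore uniform on $\F^d\setminus C$, whatever $p$ is. The first coordinates are independent of the position of $i^*$. This proves the claim.

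Fix a nonnegative flow that is voluntary on all sets of size $m$. Let $r_p$ be the expected total payment of $i^*$ conditional on position $p$, where we also average over $M$. If $p\le d$, the only nonzero increment occurs at step $d$. By nonnegativity, all payments are made at that step. They depend only on the history of length $d$, and they sum to one. The claim therefore gives
\[
 r_1+\cdots+r_d=1.
\]
Averaging the voluntariness conditions gives $r_p\ge\bar r_{p+1}$ for all $p<m$. If $d<m$, then \eqref{eq:tail} yields $\bar r_{d+1}\le\min_{p\le d}r_p\le1/d$. In all cases, $\bar r_1\le1/d$. Some realization of $(M,i^*)$ thus gives $i^*$ an expected payment of at most $1/d$.

For $m\ge3$, the choice $d=\lfloor(m+1)/2\rfloor$ makes the ratio of this bound to the Shapley value equal to $\rho_m$. For $m\le2$ we have $\rho_m=1$, which budget balance does not allow us to exceed.

\subsection{Proof of Theorem \ref{thm:fees}}

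\paragraph{Part (a).}
Fix $M$ of size $m$, a player $i\in M$, and an order $\omega$ of the other participants. Under the buy-in rule,
\begin{equation}
 F_i(\omega^p)=\sum_{k=p}^m\frac{y_k}{k}-w_{p-1}.
 \label{eq:buyin}
\end{equation}
This is nonincreasing in $p$, because $y_k\ge0$ and $w$ is nondecreasing. When we sum over $p$, the term $y_k/k$ appears $k$ times. The sum is therefore $\sum_p(y_p-w_{p-1})$, which is the sum of her marginal contributions. Averaging over $\omega$ gives the Shapley value.

\paragraph{Part (b).}
For necessity, define $c_{p,t}$ as before. In the simple game where only $N$ wins, position $p$ receives $c_{p,n}$. These payments sum to one, so \eqref{eq:tail} gives $c_{n,n}\le1/n$.

Now consider the simple game whose winning coalitions are $N\setminus\{i\}$ and $N$. Player $i$ has Shapley value zero, so she must expect $(1-\alpha)/n$. She receives $c_{p,n}$ at each position $p<n$, and $c_{n,n-1}$ at position $n$. Hence $1-c_{n,n}+c_{n,n-1}=1-\alpha$, and
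\[
 -L\le c_{n,n-1}=c_{n,n}-\alpha\le\frac1n-\alpha.
\]

For sufficiency, use the equal-division flow of \citet{Lim2026}, which sets each member's cumulative payment to $v(S_k)/k$ after step $k$. It is output-based and pays everyone $v(N)/n$ along every order. Give it weight $1-\alpha$, and give the buy-in rule weight $\alpha$. The mixture is ex post voluntary and induces the required allocation. By \eqref{eq:buyin}, total payments under the buy-in rule are at least $(1/n-1)v(N)$. Those under the mixture are thus at least $(1/n-\alpha)v(N)\ge-Lv(N)$.

\paragraph{Part (c).}
Let $g_k(x,c)$ be the total paid to incumbents when output moves from $x$ to $c$ at step $k$, with $g_1=0$. Take any nondecreasing sequences $w$ and $y$ with $w_0=0$ and $w_{k-1}\le y_k$. Setting $v(S)=y_{|S|}$ for $i\in S$ and $v(S)=w_{|S|}$ otherwise defines a monotone game. In it, player $i$ receives at position $p$
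\[
 r_p=y_p-w_{p-1}-g_p(w_{p-1},y_p)+\sum_{\ell>p}\frac{g_\ell(y_{\ell-1},y_\ell)}{\ell-1}.
\]
Since she expects her Shapley value, summing over $p$ gives
\begin{equation}
 \sum_{\ell=2}^n\bigl[g_\ell(y_{\ell-1},y_\ell)-g_\ell(w_{\ell-1},y_\ell)\bigr]=0.
 \label{eq:unbiased}
\end{equation}

Fix $2\le k\le n$ and $0\le x\le c$. Let both sequences equal zero before index $k$ and $c$ from index $k$ on, except that $y_{k-1}=x$. Only the term $\ell=k$ survives in \eqref{eq:unbiased}. Hence $g_k(x,c)=g_k(0,c)$, and we write $g_k(c)$ for this number.

Next take $w=0$, and let $y$ jump from zero to $c$ at index $k$. The ex post condition $r_{k-1}\ge r_k$ becomes
\[
 g_k(c)\ge\frac{k-1}{k}\bigl[c+g_{k-1}(0)\bigr].
\]
Induction from $g_1=0$, with $c=0$, gives $g_k(0)\ge0$ for all $k$. Each incumbent therefore receives $g_k(c)/(k-1)\ge c/k$, which is her payment under the buy-in rule.

\end{document}
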